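# A Working-Set Theorem for Non-stationary Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Worst-case bounds for non-stationary bandits charge every switch for a fresh search among all $K$ arms. We show that a switch need only pay for the arms used since the new arm was last used. We propose Boosted-Cascade, an algorithm whose only inputs are $K$ and the horizon $T$. Against any oblivious rewards and any comparator sequence, its regret is $\tilde O(\sqrt{TW})$, where $W$ is the move-to-front cost of the comparator. When each arm has its own changepoints, the same algorithm attains the minimax regret, up to logarithmic factors, for every profile of change counts that allows each changing arm at least two changes. For disjoint linear models with arbitrary oblivious contexts, a variant has regret $\tilde O(\sqrt p\sum_{i,j}\sqrt{S_{i,j}})$, where $S_{i,j}$ is the length of the $j$-th stationary period of arm $i$. No detectability assumption is needed.

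## 1 Introduction

In a multi-armed bandit (MAB), a player pulls one of $K$ arms in each of $T$ rounds and sees only that arm's reward. When rewards change over time, the player is compared with a sequence of arms. For sequences made of $S$ constant pieces, the minimax regret is $\tilde\Theta(\sqrt{KST})$ [Auer et al., 2002]. This rate treats all changes alike. Yet a few arms may change constantly while the rest hardly move, and the set of active arms may itself drift.

Ding, Hsieh and Sharpnack [2020] built this asymmetry into their model. Each arm has its own stationary periods, is monitored on its own preselected rounds, and is reset alone. Their bounds, however, are of order $(D+K)\sqrt{T\log T}$, where $D$ counts the changepoints of all arms together. They also need a detectability assumption and deteriorate for faint changes. Their design suggests a sharper question: **can each arm be charged only for its own history?**

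We answer yes, even for adversarial rewards. Split a comparator sequence into maximal runs of one arm, called *spells*. Charge a spell the number of distinct arms, its own included, used since the previous spell of that arm. Charge $K$ if there is no previous spell. The total $W$ is the move-to-front, or working-set, cost. One algorithm has regret $\tilde O(\sqrt{TW})$ against every comparator.

For example, let $K=T^{1/3}$. Suppose that pairs of arms take turns being active, and that the best arm alternates within the active pair, $T^{2/3}$ times in all. Then $\sqrt{KST}=T$, while $\sqrt{TW}=O(T^{5/6})$.

The difficulty is that the comparator is never revealed. An arm that looks good may be one of many short-lived decoys. We separate two tasks. A *cascade* of self-funded tests earns a polylogarithmic fraction of the comparator's advantage over a fixed baseline. A *boosting* step then turns this weak guarantee into a regret bound, using one pull per round.

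**Related Works:** For stochastic rewards, $\tilde O(\sqrt{KDT})$ is attainable without knowing $D$ by randomized multiscale exploration [Auer et al., 2019; Wei and Luo, 2021]. It suffices to count changes of the best arm [Abbasi-Yadkori et al., 2023; Suk and Kpotufe, 2022]. Zhang [2026] obtained $O(\sqrt{KST}\log^4T)$ for all $S$ simultaneously against an oblivious adversary, by doubling a learning rate when observed credit reaches a threshold. We borrow the ideas of random exploration at many scales and of paying for exploration with credit. Since $W\le KS$, our bound contains his rate, though with a much larger logarithmic factor. Against an adaptive adversary, adaptation to $S$ is impossible [Marinov and Zimmert, 2021].

Bousquet and Warmuth [2002] exploited recurring comparators under full information. Zheng et al. [2019] did so for bandits with sparse losses. Levy et al. [2026] study stochastic bandits whose arms form classes with separate numbers of changes, which is the closest recent model to Corollary 1(b). The move-to-front cost comes from list update [Sleator and Tarjan, 1985]. We know of no earlier bandit bound in terms of it. For linear bandits with changing action sets, Hu et al. [2026] obtain optimal rates in $T$ and the path length when the latter is known.

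Stacking learners is the standard device of online boosting [Beygelzimer et al., 2015]. Braverman et al. [2026] point out that bandit feedback couples the layers of such a stack, and decouple them with a second, free query. We instead sample the weaker layers geometrically less often.

## 2 Methodology

### 2.1 Problem Formulation

Let $2\le K\le T$, and for simplicity let $T$ be a power of two. In round $t$ the player pulls $I_t$ and observes $y_{t,I_t}$.

**Assumption 1 (Oblivious bounded rewards).** The vectors $y_t\in[0,1]^K$ are independent across rounds, with distributions fixed in advance. Their means $\mu_{t,i}$ are otherwise arbitrary.

Deterministic adversarial rewards are a special case. The regret against a fixed comparator $u\in[K]^T$ is
$$R(u)=\mathbb E\sum_{t=1}^T(\mu_{t,u_t}-\mu_{t,I_t}).$$
The *dynamic regret* takes $u_t$ to be the optimal arm of smallest index.

Put $L=1+\log_2T$. Let $\ell$ be the smallest power of two that is at least $C_0L$, where $C_0\ge12$ is a large absolute constant. "With high probability" (w.h.p.) means except with probability $T^Ce^{-c\ell}$, for absolute constants $c,C>0$. We choose $C_0$ so that these failure probabilities total at most $1/T$. The notation $\tilde O$ hides fixed powers of $\log T$.

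### 2.2 Multiscale Complexity of an Environment

A *window* is a dyadic subinterval of $[1,T]$. Let $m_J$ be the number of distinct arms that $u$ uses in window $J$, and let $M=m_{[1,T]}$. Define
$$\Psi(u)=\sum_{J}(m_J-1)\sqrt{|J|},\qquad \Phi(u)=\sqrt{KMT}+\Psi(u).$$
The first term of $\Phi$ pays for discovering the arms of $u$. The second pays for following them at every time scale, and does not involve $K$.

In the piecewise-stationary model of Ding et al. [2020], arm $i$ has $\gamma_i$ stationary periods, of lengths $S_{i,1},\dots,S_{i,\gamma_i}$. We write $K'$ for the number of arms with $\gamma_i>1$.

### 2.3 Proposed Algorithm: Boosted-Cascade

The algorithm has three layers. The innermost plays a noiseless *search game* with $N\le T$ steps, where $N$ is a power of two. Each step is *winning* for some set of arms, fixed in advance. At each step the player may *probe* one arm and learn whether the step is winning for it. A successful probe is a *hit*.

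A *level-$k$ block* is a dyadic interval of $\ell^62^k$ steps. Levels run from $0$ to the first level $I$ with $\ell^62^I\ge N$. Put $c_k=\lceil2^{k/2}\rceil$.

**Algorithm 1 (Cascade search).** Work in epochs. The first epoch has quota $\beta=\beta_0=\lceil\ell\sqrt{KN}\rceil$.

1. At the start of an epoch, clear all hit counts. For each arm $i$, preselect independent random sets of steps. The set $B_i$ contains each step with probability $\min\{1,\beta/(KN)\}$. The set $B_{i,k}$ contains each step with probability $\min\{1,\ell/c_k\}$.
2. Call a level-$k$ block *lit* for arm $i$ once $i$ has had $c_k$ hits in it during this epoch.
3. Arm $i$ *requests* step $r$ if $r\in B_i$, or if for some $k$ we have $r\in B_{i,k}$ and the level-$k$ block containing $r$ is lit for $i$.
4. Probe the requesting arm of smallest index, if there is one.
5. When the epoch has had $\beta$ hits, start a new epoch with quota $2\beta$.

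The middle layer plays an *abstention game* on a fixed table $z_{t,i}\in[-1,1]$. In each round the player either abstains and gains $0$, or plays an arm $i$ and gains and observes $z_{t,i}$.

**Algorithm 2 (Weak player).** Draw $n$ uniformly from $\{1,2,4,\dots,T\}$. Run Algorithm 1 with the $N=T/n$ windows of length $n$ as its steps.

1. To probe arm $i$ on a window, run a fresh copy of Exp3.P there, with the two actions "play $i$" and "abstain".
2. The probe is a hit if it gains at least $Q\sqrt n$, where $Q=\ell^9$.
3. Abstain on windows with no probe.

The outer layer stacks weak players. Each tries to improve on the recommendation of the one below.

**Algorithm 3 (Boosted-Cascade).** Set
$$\delta=\ell^{-11},\qquad q=1+\lceil2\delta^{-1}\ln T\rceil,\qquad f_s=\tfrac\delta8(1-\tfrac\delta2)^{q-s}\quad(1\le s\le q).$$
Run $q$ independent copies of Algorithm 2, called *stages*. In round $t$:

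1. Let $a_t^0=1$. For $s=1,\dots,q$, let $a_t^s$ be the arm played by stage $s$, or $a_t^{s-1}$ if that stage abstains.
2. Independently draw one tag. Each of $(s,+)$ and $(s,-)$ has probability $f_s$, and a blank tag has the remaining probability. Note that $\sum_sf_s\le1/4$.
3. Pull $a_t^s$ on tag $(s,+)$, pull $a_t^{s-1}$ on tag $(s,-)$, and pull $a_t^q$ on a blank tag. Observe the reward $y$.
4. Each stage $s$ that did not abstain receives gain $y$ on tag $(s,+)$, gain $-y$ on tag $(s,-)$, and gain $0$ otherwise.

The algorithm runs in polynomial time.

## 3 Analysis

We analyze the layers from the inside out. Full proofs are in Appendix A. For a set $X$ of steps, let $\operatorname{pen}(X)=\sum_E\sqrt{|E|}$, summed over the dyadic intervals $E\subseteq[1,N]$ with $|E|\ge2$ that meet $X$.

The first lemma says that one hit sets off a cascade which collects almost everything after it. In its statement, the epoch is imagined to continue past its quota.

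**Lemma 1.** Fix an epoch and an arm $i$. Condition on the history before the epoch and on the preselected sets of arms $1,\dots,i-1$. Let $X$ be a fixed set of steps of the epoch that are winning for $i$ and are requested by no smaller arm. There is a set $Z\subseteq X$, determined by $X$, with
$$|X\setminus Z|\le5\ell^{-3}\operatorname{pen}(X),$$
such that w.h.p., if some step of $Z$ is a hit for $i$, then so is every later step of $Z$.

*Proof Sketch.* Trim both ends of $X$ in each block. The trimmed end of one block lights its parent, and the trimmed beginning of the next block restarts the hits.

Decoys can take steps away from the arms that matter. They do so only by probing, and their probes are paid for by their own hits.

**Lemma 2.** Fix disjoint sets of steps $P_1,\dots,P_K$, at most $M$ of them nonempty, with $1\le M\le K$. Suppose every step of $P_i$ is winning for $i$. Then w.h.p. the total numbers of probes and hits satisfy
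$$\mathrm{probes}\le\ell^8\,\mathrm{hits}+4\ell\sqrt{KN},\tag{1}$$
$$\sum_i|P_i|\le2\ell^8\,\mathrm{hits}+\ell^2\sqrt{KMN}+\ell^{-2}\sum_i\operatorname{pen}(P_i).\tag{2}$$

Applying this at every window length gives the weak guarantee.

**Lemma 3.** For every table $z$ and every comparator $u$, the total gain $G$ of Algorithm 2 satisfies
$$\mathbb EG\ge\ell^{-11}\sum_tz_{t,u_t}-4\ell^2\Phi(u).$$

The last lemma removes the factor $\ell^{-11}$. Let $R_s=\mathbb E\sum_t(\mu_{t,u_t}-\mu_{t,a_t^s})$ be the regret of the recommendations of stage $s$.

**Lemma 4.** Use the tags and pulls of Algorithm 3 with any $\delta\in(0,1]$. Suppose that for some $F\ge1$ and every $s$,
$$f_s(R_{s-1}-R_s)\ge\delta f_sR_{s-1}-F.\tag{3}$$
Then $R(u)=O(\delta^{-2}F\log T)$.

*Proof Sketch.* Regret falls geometrically along the stack while the sampling probability rises geometrically. Their product, which is the cost of a stage, stays bounded.

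Together, these lemmas give the main result.

**Theorem 1.** Under Assumption 1, Boosted-Cascade satisfies, for every comparator $u$,
$$R(u)=O\big(\Phi(u)\log^{25}T\big).$$

**Corollary 1.** The same algorithm has both of the following guarantees.

(a) For every comparator with move-to-front cost $W$, we have $R(u)=\tilde O(\sqrt{TW})$.

(b) In the piecewise-stationary model, the dynamic regret is
$$\tilde O\Big(\sqrt{K(K'+1)T}+\sum_{i:\gamma_i>1}\sum_{j=1}^{\gamma_i}\sqrt{S_{i,j}}\Big)\le\tilde O\Big(\sqrt{K(K'+1)T}+\sum_{i:\gamma_i>1}\sqrt{\gamma_iT}\Big).$$

Part (b) is tight profile by profile, even for an algorithm that knows the profile up to relabeling.

**Theorem 2.** Fix $1\le K'\le K$ and integers $\gamma_1\ge\dots\ge\gamma_{K'}\ge3$. Consider Bernoulli environments in which, after relabeling, arm $i\le K'$ has at most $\gamma_i$ stationary periods and the other arms are stationary. For an absolute constant $c>0$, every algorithm has, on one of them, dynamic regret at least
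$$\frac c{\log(2K)}\min\Big\{T,\ \sqrt{KK'T}+\sum_{i\le K'}\sqrt{\gamma_iT}\Big\}.$$

## 4 Extensions

### 4.1 Non-stationary Disjoint Linear Models

Now the player sees contexts $x_{t,i}\in\mathbb R^p$ before pulling. The contexts are arbitrary but fixed in advance. During the $j$-th period of arm $i$,
$$\mu_{t,i}=x_{t,i}^\top\theta_{i,j}\in[0,1],\qquad\|x_{t,i}\|\le1,\quad\|\theta_{i,j}\|\le1.$$
The optimal arm may change in every round, so Theorem 1 does not suffice. The same three layers nevertheless apply.

**Theorem 3.** Under Assumption 1, there is an algorithm with inputs $K,T,p$ whose dynamic regret in the disjoint linear model is
$$\tilde O\Big(\sqrt p\sum_{i=1}^K\sum_{j=1}^{\gamma_i}\sqrt{S_{i,j}}\Big).$$

There is no condition on the Gram matrices, the sizes of the changes or the lengths of the periods. We do not claim that the dependence on $p$ is optimal, and this algorithm takes time exponential in $p$.

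### 4.2 General Reward Models

Linearity is used only through a covering number. Let $\mathcal F$ be a known finite class of $[0,1]$-valued functions, and put $d=\max\{1,\ln|\mathcal F|\}$. Suppose that on each period of each arm $i$, some $\phi\in\mathcal F$ satisfies $|\phi(x_{t,i})-\mu_{t,i}|\le1/T$. Then Theorem 3 holds with $d$ in place of $p$. Appendix B proves this form. Clipped linear functions with parameters in a $1/T$-net of the unit ball give $d\le p\ln(3T)$.

## 5 Conclusion

Against oblivious rewards, a bandit algorithm can be charged for the comparator's working set instead of the whole set of arms. It needs no knowledge of which arms change, when, or how often. The results are theoretical: the logarithmic factors are large and unoptimized, and we report no experiments. Reducing those factors and making the contextual algorithm efficient remain open.

## Appendix A: Proofs for the MAB Setting

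### A.1 Proof of Lemma 1

An arm is never blocked by an arm of larger index. The conditioning therefore determines all requests of arms $1,\dots,i-1$ in the continued epoch, and leaves the sets of arm $i$ independent. A request by $i$ at a step of $X$ is always a hit.

Let $X_0=X$. For $k<I$, obtain $X_{k+1}$ from $X_k$ by deleting the first $c_{k+1}$ and the last $c_{k+1}$ elements in every level-$k$ block. Put $Z=X_I$. A level-$k$ block $E$ that meets $X$ loses at most
$$2c_{k+1}\le5\cdot2^{k/2}=5\ell^{-3}\sqrt{|E|}$$
elements at this level. This gives the bound on $|X\setminus Z|$.

Consider a level-$k$ block with at least $c_{k+1}$ elements of $X_k$. The first $c_{k+1}$ of them all miss $B_{i,k+1}$ with probability at most $e^{-\ell}$. So w.h.p. this happens for no block. On that event we prove the following claim by induction on $k$.

> If a step of $X_k$ is a hit for $i$, then so is every later step of $X_k$ in the same level-$k$ block.

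For $k=0$, one hit lights the block, and $B_{i,0}$ contains every step.

Assume the claim for $k$. Let $r\in X_{k+1}$ be a hit, and let $E$ be its level-$k$ block. All later steps of $X_k$ in $E$ are hits. There are at least $c_{k+1}$ of them, because $r$ survived the deletion. Hence the parent of $E$ is lit by the end of $E$.

Now let $r'\in X_{k+1}$ lie in a later sibling $E'$ of $E$. The first $c_{k+1}$ elements of $X_k$ in $E'$ precede $r'$, and one of them lies in $B_{i,k+1}$. That step is requested, so it is a hit. By the claim for $k$, so is $r'$.

The case $k=I$ is the lemma. ∎

### A.2 Proof of Lemma 2

There are at most $L$ epochs. The quotas of the completed epochs sum to at most $\mathrm{hits}$, so all quotas together sum to at most $2\,\mathrm{hits}+\beta_0$.

**Probes.** Fix an epoch with quota $\beta$. By Chernoff bounds, w.h.p. $\sum_i|B_i|\le2\beta$, and every level-$k$ block contains at most $2\ell^72^k/c_k\le2\ell^7c_k$ elements of $B_{i,k}$. A lit block contains at least $c_k$ hits of its arm, and there are at most $L$ levels. So the epoch makes at most $2\beta$ probes plus $2L\ell^7$ probes per hit. Summing over epochs gives (1), since $12L\le\ell$ and $\beta_0\le2\ell\sqrt{KN}$.

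**Hits.** Condition on the history before an epoch with quota $\beta$ and first step $r_0$. Fix $r_1\ge r_0$, and continue the epoch through $r_1$.

Let $X_i$ consist of the steps of $P_i\cap[r_0,r_1]$ that no smaller arm requests. Let $Z_i\subseteq X_i$ be given by Lemma 1. Every requested step has a probe, and the $P_i$ are disjoint. Therefore
$$\sum_i|P_i\cap[r_0,r_1]|\le\mathrm{probes}[r_0,r_1]+5\ell^{-3}\sum_i\operatorname{pen}(P_i)+\sum_i|Z_i|.\tag{4}$$

We claim that w.h.p., if $[r_0,r_1]$ contains at most $\beta$ hits, then
$$\sum_i|Z_i|\le18\big(\beta+\sqrt{KMN}\big).\tag{5}$$
This is trivial if $\beta\ge KN$. Otherwise put
$$\eta=\frac\beta{KN},\qquad b=\Big\lfloor\min\Big\{\sqrt{KN/M},\ 1/\eta\Big\}\Big\rfloor\ge1.$$

Cut each $Z_i$ into consecutive groups of $b$ steps, discarding the remainder. Call a group *eligible* if another group of the same arm follows it. Call it *seeded* if it meets $B_i$. A seeded group contains a hit, so by Lemma 1 the next group consists entirely of hits.

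List the eligible groups in order of arm and then time. The groups of arm $i$ are determined by the sets of smaller arms. So each group is seeded with conditional probability $1-(1-\eta)^b\ge\eta b/2$.

Consider the first $\lceil8KN/b^2\rceil$ eligible groups, padding the list with independent coins if it is shorter. The expected number seeded is at least $4\beta/b\ge4\ell$. So w.h.p. at least $2\beta/b$ are seeded. If no padding was needed, this produces $2\beta$ hits.

Hence, if there are at most $\beta$ hits, there are at most $8KN/b^2$ eligible groups. Then
$$\sum_i|Z_i|\le\frac{8KN}b+2Mb\le16\max\{\sqrt{KMN},\beta\}+2\sqrt{KMN},$$
which proves (5).

By a union bound over $r_1$, we may apply (4) and (5) at the actual last step of each epoch. Summing over epochs gives
$$\sum_i|P_i|\le\mathrm{probes}+18(2\,\mathrm{hits}+\beta_0)+18L\sqrt{KMN}+5L\ell^{-3}\sum_i\operatorname{pen}(P_i).$$
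With (1), this gives (2) for large $C_0$. ∎

### A.3 Proof of Lemma 3

We use the following guarantee [Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012, Section 3.2]. With two actions, $n$ rounds and rewards in $[0,1]$, suitably tuned Exp3.P has realized regret $O(\sqrt{n\ln(2/\alpha)})$ with probability at least $1-\alpha$.

Tune it with $\ln(2/\alpha)$ a small constant multiple of $\ell$. Draw its randomness in advance for every arm and window. Then w.h.p. every possible probe of an arm $i$ on a window $J$ gains at least
$$\max\Big\{0,\sum_{t\in J}z_{t,i}\Big\}-\sqrt{\ell|J|}.\tag{6}$$
Condition on this randomness. The winning pairs are now fixed, so Lemma 2 applies for each $n$.

**Decomposing the comparator's gain.** Write $z(J)=\sum_{t\in J}z_{t,u_t}$. Call $J$ *mixed* if $m_J\ge2$, and *pure* otherwise. Starting from $[1,T]$, split a window into halves whenever it is mixed or $z(J)>\ell Q\sqrt{|J|}$. Single rounds are never split.

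The leaves partition $[1,T]$ and are pure. Call a leaf *hot* if $z(J)\ge2Q\sqrt{|J|}$. By (6), a hot leaf is winning for the arm that $u$ uses on it. Define
$$V=\sum_{\text{leaves}}\max\{z(J),0\},\qquad H=\sum_{\text{hot leaves}}\sqrt{|J|},\qquad A=\sum_{\text{pure split }J}\sqrt{|J|}.$$
Then $\sum_tz_{t,u_t}\le V\le T$.

Pure split windows of one length are disjoint, and each has $z(J)>\ell Q\sqrt{|J|}$. Hence
$$A\le\frac{LV}{\ell Q}\le\frac V{12Q}.\tag{7}$$
Each leaf is the root or a half of a split window. So the square roots of the leaf lengths sum to at most $\sqrt T+\sqrt2(\Psi+A)$. Treating hot leaves and other leaves separately,
$$V\le\ell QH+2Q\big(\sqrt T+\sqrt2\,\Psi+\sqrt2A\big)\le\ell QH+3Q\Phi+V/4.$$
That is,
$$H\ge\tfrac34\ell^{-10}V-3\Phi/\ell.\tag{8}$$

**One window length.** Fix $n$, and let $G_n$ be the player's gain for this choice. Let $P_i$ be the set of hot leaves of length $n$ on which $u$ uses arm $i$. Put $h_n=\sum_i|P_i|$.

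A window strictly containing a leaf was split. It contributes to $\operatorname{pen}(P_i)$ for at most $m_J\le2(m_J-1)$ arms if it is mixed, and for at most one arm if it is pure. Thus
$$\sqrt n\sum_i\operatorname{pen}(P_i)\le2\Psi+A.$$
By (6), then (1), then (2), w.h.p.
$$\begin{aligned}G_n&\ge\sqrt n\,\big(Q\,\mathrm{hits}-\sqrt\ell\,\mathrm{probes}\big)\\&\ge\sqrt n\,\big(2\ell^8\,\mathrm{hits}-\ell^2\sqrt{KN}\big)\\&\ge h_n\sqrt n-2\ell^2\sqrt{KMT}-\ell^{-2}(2\Psi+A).\end{aligned}$$

**Averaging.** We have $\sum_nh_n\sqrt n=H$. By (7), $L\ell^{-2}A\le\frac14\ell^{-10}V$. With (8), this gives
$$\frac1L\sum_nG_n\ge\frac V{2L\ell^{10}}-3\ell^2\Phi\ge\ell^{-11}V-3\ell^2\Phi.$$
The failure event has probability at most $1/T$, so it costs at most $2$ in expectation. ∎

### A.4 Proof of Lemma 4

We show by induction that $f_sR_{s-1}\le2F/\delta$. For $s=1$, this follows from $f_1\le1/T$ and $R_0\le T$. If it holds for $s$, then (3) gives
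$$f_sR_s\le(1-\delta)\frac{2F}\delta+F=\Big(1-\frac\delta2\Big)\frac{2F}\delta.$$
Since $f_{s+1}=f_s/(1-\delta/2)$, it holds for $s+1$.

Taking $s=q$ in the last display gives $R_q\le16F/\delta^2$. The tag of a round is independent of that round's recommendations. Therefore
$$R(u)=\sum_sf_s(R_{s-1}+R_s)+\Big(1-2\sum_sf_s\Big)R_q\le\frac{4qF}\delta+\frac{16F}{\delta^2}.$$
∎

### A.5 Proof of Theorem 1

Stage $s$ plays the abstention game on the table
$$z^s_{t,i}=\mathbf 1\{\mathrm{tag}_t=(s,+)\}\,y_{t,i}-\mathbf 1\{\mathrm{tag}_t=(s,-)\}\,y_{t,a_t^{s-1}}\in[-1,1].$$
By induction on $s$, this table is a function of the reward vectors, the tags and the internal randomness of stages $1,\dots,s-1$. It is therefore independent of the internal randomness of stage $s$. So Lemma 3 applies conditionally on the table.

The recommendations for round $t$ are made before its tag and rewards are drawn. Hence the expected gain of stage $s$ is $f_s(R_{s-1}-R_s)$, and
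$$\mathbb E\sum_tz^s_{t,u_t}=f_sR_{s-1}.$$
Lemma 3 thus gives (3) with $\delta=\ell^{-11}$ and $F=4\ell^2\Phi(u)$. Lemma 4 finishes the proof. ∎

### A.6 Proof of Corollary 1

(a) Order the arms used in a window $J$ by first appearance in $J$. For $r\ge2$, the $r$-th arm begins a spell inside $J$, and that spell costs at least $r$. So the spells beginning in $J$ cost at least $(m_J-1)^2/2$ in total. By Cauchy–Schwarz, for each length $n$,
$$\sum_{|J|=n}(m_J-1)\sqrt n\le\sqrt{2TW}.$$
Also $KM\le W$. Hence $\Phi\le(1+\sqrt2L)\sqrt{TW}$.

(b) Among the arms whose means are constant on $J$, at most one is ever chosen as $u_t$ in $J$. So $m_J-1$ is at most the number of arms that change inside $J$. In particular, $M\le K'+1$.

Fix an arm $i$. For any window $J$, the quantity $\sqrt{|J|}$ is at most the sum of the square roots of the lengths of its intersections with the periods of $i$. A period meets at most two windows of a given length inside which $i$ changes. Therefore
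$$\sum_{J:\ i\text{ changes inside }J}\sqrt{|J|}\le2L\sum_j\sqrt{S_{i,j}}.\tag{9}$$
Summing over the changing arms bounds $\Psi$. The second form of the bound follows from Cauchy–Schwarz. ∎

### A.7 Proof of Theorem 2

We use the standard lower bound [Auer et al., 2002, Section 5]. For $r\ge2$ and $n\ge1$, there is an $\epsilon>0$ with the following property. If a uniformly random one of $r$ Bernoulli arms has mean $\frac12+\epsilon$ and the others have mean $\frac12$, then every algorithm has expected regret $\Omega(\min\{n,\sqrt{rn}\})$ over $n$ rounds. Extra arms of known mean $\frac12$ do not help.

Divide the horizon into $P$ nearly equal phases, or $T$ phases if $P>T$. In each phase, raise one arm in this way. Suppose that, given the earlier choices, it is uniform over at least $\max\{2,r/2\}$ candidates. Then the regret is $\Omega(\min\{T,\sqrt{rPT}\})$. Each raise adds at most two changepoints to its arm. We use two such constructions.

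First take $P=\lceil K'/2\rceil$, with all arms not yet raised as candidates. At least $\lfloor K/2\rfloor+1$ are always available. This gives $\Omega(\min\{T,\sqrt{KK'T}\})$.

Next let $r\le K'$ maximize $r\sqrt{\gamma_r}$, so that $\sum_i\sqrt{\gamma_i}\le(1+\ln K)\,r\sqrt{\gamma_r}$.

- If $r\ge2$, put $g=\lfloor(\gamma_r-1)/2\rfloor\ge\gamma_r/4$ and $P=\lceil r/2\rceil g$. The candidates are those of the first $r$ arms that have been raised fewer than $g$ times. At least $\lfloor r/2\rfloor+1$ are always available. This gives $\Omega(\min\{T,r\sqrt{\gamma_rT}\})$.
- If $r=1$, use $\min\{\gamma_1,T\}$ phases. In a phase of length $n$, give arm 1 mean $\frac12\pm\frac1{8\sqrt n}$ with a fresh random sign, and keep all other means at $\frac12$. The two signs give laws at KL divergence at most $1/4$. By Pinsker's inequality the phase costs $\Omega(\sqrt n)$, for a total of $\Omega(\min\{T,\sqrt{\gamma_1T}\})$.

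All these environments are drawn in advance and lie in the stated class. Taking the larger bound proves the theorem. ∎

## Appendix B: Proof of Theorem 3

We work in the setting of Section 4.2. Let $u_t$ be the optimal arm, and put $\Sigma=\sum_{i,j}\sqrt{S_{i,j}}\ge K$.

### B.1 A Weak Player for One Arm

Consider the abstention game with one arm and gains $z_t\in[-1,1]$. Suppose each $\phi\in\mathcal F$ supplies a fixed sequence of advice $\pi_\phi(t)\in\{0,1\}$, revealed before round $t$, where $1$ means "play".

**Lemma 5.** There is a player with the following guarantee. For every partition into periods of lengths $S_j$, and every sequence $\phi_t\in\mathcal F$ that is constant on each period,
$$\mathbb EG\ge\ell^{-11}\sum_t\pi_{\phi_t}(t)z_t-30\sqrt d\,\ell^3\sum_j\sqrt{S_j}.$$

*Proof.* Put $\sigma=30\sqrt d$. Run Algorithm 2 with $K=1$ on the table $z/\sigma$, using Exp4.P for the probes. Its experts are the $\pi_\phi$, "always abstain" and the uniform expert.

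With two actions, $N'$ experts and rewards in $[0,1]$, Exp4.P has realized regret at most $6\sqrt{2n\ln(N'/\alpha)}$ with probability at least $1-\alpha$ [Beygelzimer et al., 2011]. Take $\alpha=e^{-\ell}$. Then w.h.p. every probe gains, on the scaled table, at least
$$\max\Big\{0,\ \max_\phi\sum_{t\in J}\pi_\phi(t)z_t/\sigma\Big\}-\sqrt{\ell|J|}.$$
This replaces (6).

In Appendix A.3, now call a window mixed if it meets two periods. Put $z(J)=\sum_{t\in J}\pi_{\phi_t}(t)z_t/\sigma$ and $\Psi=\sum_{\text{mixed}}\sqrt{|J|}$. Hot leaves are again winning, and the rest of that proof is unchanged, with $K=M=1$. By (9), $\Phi=\sqrt T+\Psi\le3L\sum_j\sqrt{S_j}$. Multiplying the conclusion by $\sigma$ proves the lemma. ∎

### B.2 One Stage

Use the tags and pulls of Algorithm 3 with $\delta=\ell^{-12}$. We describe stage $s$, writing $f=f_s$ and $b_t=a_t^{s-1}$.

**Estimating the baseline.** For each arm $i$, run Fixed Share [Herbster and Warmuth, 1998] over $\mathcal F$, with square loss, learning rate $1/2$ and uniform mixing rate $1/T$. Update it only on rounds with tag $(s,-)$ and $b_t=i$. Let $v_t\in[0,1]$ be the weighted-average prediction for arm $b_t$.

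Square loss on $[0,1]$ is $\frac12$-exp-concave, and every weight is always at least $1/(T|\mathcal F|)$. So on the updates in any interval, the excess loss over any $\phi\in\mathcal F$ is $O(d+\log T)$. Taking expectations on one period of arm $i$ gives
$$f\,\mathbb E\sum_{t\in\text{period},\ b_t=i}(v_t-\mu_{t,i})^2=O(d+\log T).$$
Apply Cauchy–Schwarz on each period and sum. Since $f\le1$,
$$f\,\mathbb E\sum_t|v_t-\mu_{t,b_t}|=O(\sqrt{d\ell}\,\Sigma).\tag{10}$$

**Improving on the baseline.** Draw $\epsilon$ uniformly from $\{2^{-2},\dots,2^{-L-1}\}$. Run one player from Lemma 5 for each arm. Player $i$ receives the advice
$$\pi_\phi(t)=\mathbf 1\{\phi(x_{t,i})>v_t+\epsilon\}$$
and faces the table
$$z_t^i=\tfrac12(y_{t,i}-v_t-\epsilon)\,\mathbf 1\{\mathrm{tag}_t=(s,+)\}\,\mathbf 1\{\text{no player }k<i\text{ plays at }t\}.$$
The stage recommends the smallest arm whose player plays, or $b_t$ if none does. Every player observes its gain. Its table and advice are independent of its own randomness, so Lemma 5 applies conditionally.

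Let $U$ be the set of rounds in which some player plays, and let $\Delta_t=(\mu_{t,u_t}-v_t)_+$. The expected gains of the players sum to
$$\tfrac f2\,\mathbb E\sum_{t\in U}(\mu_{t,a_t^s}-v_t-\epsilon).$$

Compare player $i$ with the functions that approximate arm $i$ on its periods. In a round where the player is not blocked, this comparator has conditional expected gain at least $\frac f2[(\mu_{t,i}-v_t-\epsilon)_+-1/T]$. In other rounds it gains $0$. Outside $U$, no player is blocked. Summing Lemma 5 over the arms therefore gives
$$f\,\mathbb E\sum_{t\in U}(\mu_{t,a_t^s}-v_t)\ge f\,\mathbb E\Big[\epsilon|U|+\ell^{-11}\sum_{t\notin U}(\Delta_t-\epsilon)_+\Big]-O(\sqrt d\,\ell^3\Sigma).$$

Every round with $2\epsilon<\Delta_t\le4\epsilon$ contributes at least $\ell^{-11}\Delta_t/2$ to the bracket, whether or not it lies in $U$. The sequence $\Delta_t$ is independent of $\epsilon$, and the $L$ possible ranges cover $(1/(2T),1]$. Hence the expected bracket is at least
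$$\frac{\ell^{-11}}{2L}\,\mathbb E\sum_t\Delta_t-1\ge\ell^{-12}\,\mathbb E\sum_t\Delta_t-1.$$

Finally, use (10) to replace $v_t$ by $\mu_{t,b_t}$ on both sides. Since $a_t^s=b_t$ outside $U$, we obtain
$$f(R_{s-1}-R_s)\ge\ell^{-12}fR_{s-1}-O(\sqrt d\,\ell^3\Sigma).$$
This is (3). Lemma 4 gives dynamic regret $O(\sqrt d\,\Sigma\log^{28}T)$. ∎
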